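\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The $k$-Support Norm for Several Predictors\\
and the Marchenko--Pastur Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tightest convex relaxation of $r$ linear predictors that share
$k$ features and have bounded spectral norm. For $r=1$ this is the $k$-support
norm, which has an exact semidefinite formula. For larger $r$ the formula is
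only a relaxation, and we determine how loose it is. The gap is at most
$(1-\kappa\min\{r,k\}/k)^{-1/2}<1.197$, where $\kappa=0.3010\ldots$ comes from
the Marchenko--Pastur law, and this bound is asymptotically attained at every
ratio $r/k$. It follows that for $r\le k$ the matrix elastic net is within a
factor $1.92$ of the convex hull, improving the known $O(\sqrt{\log r})$.
The proof rests on a comparison inequality for determinantal sampling.
\end{abstract}

\section{Introduction}

The $k$-support norm of Argyriou, Foygel and Srebro \cite{afs} is both optimal
and computable. Its unit ball is exactly the convex hull of
\[
S_k^{(2)}=\{w\in\R^d \mid \|w\|_0\le k,\ \|w\|_2\le1\},
\]
and it has a closed form, which can be written \cite{mps} as
\begin{equation}\label{eq:vector}
(\|w\|_k^{sp})^2=\min_{\theta\in\Theta_k}\sum_{i=1}^d\frac{w_i^2}{\theta_i},
\qquad
\Theta_k:=\Big\{\theta\in[0,1]^d \,\Big|\, \sum_i\theta_i=k\Big\}.
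\end{equation}
To see why such a formula can be exact, sample $k$ coordinates, including
coordinate $i$ with probability $\theta_i$, and rescale it to $w_i/\theta_i$.
At the optimal $\theta$, all coordinates whose inclusion is uncertain have the
same rescaled magnitude. So the length of the sample does not fluctuate.

This argument depends on the entries being numbers. If they are vectors, we can
equalize their lengths but not their directions, and the singular values of the
sample spread out. In this paper we ask what that spreading costs.

\paragraph{Several predictors, one support.}
Let the columns of $W\in\R^{d\times r}$ be $r$ predictors, and require every
combination $Wx$ with $\|x\|_2\le1$ to lie in $S_k^{(2)}$. Equivalently, $W$
belongs to
\[
S_{k,r}:=\{W\in\R^{d\times r}\mid W\text{ has at most $k$ nonzero rows},\
\|W\|_\op\le1\}.
\]
This class describes joint feature selection for $r$ tasks. For $r\le k$, its
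convex hull $C_{k,r}$ is also the convex hull of the orthonormal $r$-frames
supported on $k$ common coordinates, which are the feasible points of sparse
PCA with $r$ components \cite{dmw}.

\paragraph{The exact price.}
Optimizing over $C_{k,r}$ is NP-hard. However, replacing $w_i^2$ by
$w_iw_i^\top$ in \eqref{eq:vector} leads to a semidefinite norm
$\|\cdot\|_k^{sd}$. Writing $\|\cdot\|_k^{sp}$ for the norm with unit ball
$C_{k,r}$, we prove that
\[
\|W\|_k^{sd}\le\|W\|_k^{sp}\le
\sqrt{\frac{k}{k-\kappa\min\{r,k\}}}\;\|W\|_k^{sd},
\qquad \kappa=0.3010\ldots,
\]
and that the factor is asymptotically best possible for every value of $r/k$.
Informally, each task uses up $0.301$ of a feature. The extremal example is a
Gaussian matrix placed next to a single constant column. The main work is to
show that no configuration of rows is harder to subsample than a Gaussian one.

\paragraph{Related Work}
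The closest earlier result is due to Dey, Molinaro and Wang \cite{dmw}. For
$r\le k$ they consider
\begin{equation}\label{eq:dmw}
\mathcal{CR}1=\Big\{W \,\Big|\, \|W\|_\op\le1,\ \|W\|_{2\to1}\le\sqrt k,\
\sum_i\|w_i\|_2\le\sqrt{rk}\Big\},
\end{equation}
where $w_i$ are the rows of $W$. They prove that this set approximates
$C_{k,r}$ within a factor $2+\max\{6\sqrt{2\pi},12\sqrt{\log 50r}\}$, and give
a semidefinite relaxation with a factor of the same order. In Section
\ref{sec:elastic} we keep their use of Pietsch--Grothendieck factorization and
reduce the factor to $1.92$. Other matrix versions of the $k$-support norm
relax different sets, namely matrices of low rank \cite{mps} or sparse
matrices of rank one \cite{rov}.

Our dual problem is to choose $k$ rows of largest nuclear norm. This is optimal
experimental design under Kiefer's criterion $\Phi_{1/2}$. Sagnol \cite{sagnol}
proved that the objective is submodular, so greedy selection achieves $1-1/e$.
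For the D-, A- and E-criteria, the gap between exact and continuous designs has
been studied through volume sampling \cite{nst} and interlacing polynomials
\cite{lwz}. Those criteria can be read off from one or two coefficients, or one
root, of the characteristic polynomial. The nuclear norm instead requires
control of the logarithm of that polynomial along a whole half-line. For
independently sampled rows, related estimates up to constants are provided by
noncommutative Rosenthal inequalities \cite{jx}.

Several of our tools have precedents. The treatment of $r>k$ follows the idea
of Nikolov's relaxation for subdeterminants \cite{nikolov}. The union of a
determinantal sample and an independent sample was used for Bayesian design in
\cite{dlm}. Lemma \ref{lem:compare} is an interpolation in the style of
Slepian's inequality; other comparisons of determinantal and Poisson processes
appear in \cite{by}. Bounding a partition function through marginal entropies
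is in the spirit of \cite{aov}.

\section{The Matrix $k$-Support Norm}

Throughout, $1\le k\le d$ and $m:=\min\{r,k\}$. We write $u_i\in\R^r$ for the
$i$-th row of $U$, $U_S$ for the submatrix with rows in $S$, and $\|\cdot\|_*$
for the nuclear norm.

\begin{definition}
The norm $\|\cdot\|_k^{sp}$ on $\R^{d\times r}$ has unit ball
$C_{k,r}=\conv(S_{k,r})$. The norm $\|\cdot\|_k^{sd}$ has unit ball
\[
D_{k,r}:=\big\{\diag(\theta)^{1/2}Z \,\big|\, \theta\in\Theta_k,\
\|Z\|_\op\le1,\ \|Z\|_F^2\le k\big\}.
\]
\end{definition}

By Schur complements, $W\in D_{k,r}$ if and only if there are
$\theta\in\Theta_k$ and a symmetric matrix $Q$ with
\begin{equation}\label{eq:sdp}
\begin{pmatrix}\diag(\theta)&W\\W^\top&Q\end{pmatrix}\succeq0,
\qquad Q\preceq I,\qquad \tr Q\le k.
\end{equation}
Thus $D_{k,r}$ is convex. It contains $S_{k,r}$, as one sees by taking
$\theta\in\{0,1\}^d$ and $Z=W$. For $r\le k$ the Frobenius constraint is
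redundant, and
\[
(\|W\|_k^{sd})^2=\min_{\theta\in\Theta_k}
\Big\|\sum_i\frac{w_iw_i^\top}{\theta_i}\Big\|_\op .
\]
For $r=1$, both norms equal the $k$-support norm.

\subsection{The Dual Norm}

Since the nuclear norm is dual to the spectral norm, the dual of
$\|\cdot\|_k^{sp}$ is
\[
\|U\|_{(k)}:=\max_{|S|=k}\|U_S\|_* .
\]
For $r=1$ it is computed by sorting, but in general it is NP-hard. Indeed, let
$U$ be the vertex--edge incidence matrix of a cubic graph. Then
$\|U_S\|_*=\sqrt3\,k$ if $S$ is an independent set of size $k$. For any other
$S$ of size $k$, the triangle inequality gives
$\|U_S\|_*\le\sqrt3\,(k-2)+2+\sqrt2<\sqrt3\,k-0.04$.

\subsection{The Constant $\kappa$}

For $\omega\ge0$, let $\nu_\omega$ be the Marchenko--Pastur law of rate
$\omega$. This is the limiting eigenvalue distribution of $G^\top G$, where $G$
is $\lfloor\omega n\rfloor\times n$ with independent $\mathcal N(0,1/n)$
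entries. Define
\[
g(\omega):=\int\sqrt x\,d\nu_\omega(x),
\qquad
\kappa:=\sup_{\omega\ge0}\big(\omega-g(\omega)^2\big).
\]
Thus $\|G\|_*\approx n\,g(\omega)$, whereas $G^\top G=\omega I$ would give
$n\sqrt\omega$. By definition,
\begin{equation}\label{eq:kappa}
g(\kappa+x)\ge\sqrt x\qquad\text{for all }x\ge0.
\end{equation}

\begin{theorem}\label{thm:main}
For all $d,r,k$ and all $W\in\R^{d\times r}$,
\[
\|W\|_k^{sd}\le\|W\|_k^{sp}\le
\Big(1-\kappa\frac mk\Big)^{-1/2}\|W\|_k^{sd}.
\]
If $k\to\infty$, $m/k\to\rho\in(0,1]$ and $d\ge k^2+k$, then
\[
\max_{W\ne0}\frac{\|W\|_k^{sp}}{\|W\|_k^{sd}}
\longrightarrow(1-\kappa\rho)^{-1/2}.
\]
\end{theorem}

The factor never exceeds $(1-\kappa)^{-1/2}=1.196\ldots$, and it tends to $1$
when $r=o(k)$. In particular, a sample size bound that is quadratic in the
Rademacher complexity of the unit ball grows by a factor of less than $1.44$
when $C_{k,r}$ is replaced by $D_{k,r}$.

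We prove the theorem in Section \ref{sec:gap}. Here we collect the properties
of $g$ that we need. Let $H$ denote entropy, with $H(c)$ the binary entropy
function, and put
\[
h(x):=-x-(1-x)\log(1-x),\qquad 0\le x\le1.
\]
The function $h$ is concave and nonpositive, with $h(0)=0$. For $s,\omega>0$,
\begin{equation}\label{eq:shannon}
\int\log(1+sx)\,d\nu_\omega(x)
=\max_{0\le c\le\min\{1,\omega\}}
\big\{c\log(s\omega)+H(c)+\omega h(c/\omega)\big\}.
\end{equation}
This is a form of the Shannon transform of $\nu_\omega$ \cite{tv}. To check it,
note that the maximizer is the unique interior solution of
$c=s(1-c)(\omega-c)$. This is the Marchenko--Pastur equation for
$c=\int\frac{sx}{1+sx}\,d\nu_\omega$. Hence both sides have derivative $c/s$ in
$s$, and both vanish as $s\to0$.

We pass from logarithms to powers by
\begin{equation}\label{eq:power}
x^p=\frac{p\sin(\pi p)}{\pi}\int_0^\infty\log(1+x/t)\,t^{p-1}\,dt,
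\qquad 0<p<1.
\end{equation}
The objective in \eqref{eq:shannon} equals
$c\log s+c\log(\omega/c)-(1-c)\log(1-c)+\omega h(c/\omega)$, which is jointly
concave in $(c,\omega)$. It follows that $g$ is concave, with $g(0)=0$.

Finally, the moment formula for $\nu_\omega$ gives
$g(\omega)=\omega f(\omega)$ for $\omega\le1$ and
$g(\omega)=\sqrt\omega\,f(1/\omega)$ for $\omega\ge1$, where
\[
f(y)={}_2F_1(-\tfrac12,\tfrac12;2;y)
=1-\frac y8-\frac{y^2}{64}-\frac{5y^3}{1024}-\cdots,
\qquad f(1)=\frac8{3\pi}.
\]
All coefficients after the first are negative, so
$y/8\le1-f(y)\le y/8+0.027y^2$ on $[0,1]$. For $\omega=1/y\ge1$ this gives
\[
\omega-g(\omega)^2=\frac{1-f(y)^2}{y}
\le\Big(\frac18+0.027y\Big)\Big(2-\frac y8\Big)<0.29.
\]
On the other hand, $f(0.7)<0.905$ gives $0.7-g(0.7)^2>0.29$. So the supremum
defining $\kappa$ is attained at some $\omega_*\in(0,1)$. Evaluating the series
gives $\omega_*\approx0.70$ and $\kappa=0.3010\ldots$.

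\section{Selecting Rows}

The next result turns fractional row weights into a random set of rows. We call
row $i$ \emph{fractional} if $0<\theta_i<1$.

\begin{proposition}\label{prop:round}
Let $\theta\in\Theta_k$, $\sigma_j>0$ and $\omega_j\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\sum_i\theta_iu_iu_i^\top=\diag(\sigma_j^2\omega_j)_{j\le r},
\qquad
\sum_j\frac{u_{ij}^2}{\sigma_j^2}\le1\quad\text{for all fractional }i.
\end{equation}
Then there is a determinantal random set $S$ with $\Prob(i\in S)=\theta_i$ such
that, for every $t>0$,
\begin{equation}\label{eq:logdet}
\E\log\det\big(I+U_S^\top U_S/t\big)
\ge\sum_j\int\log(1+\sigma_j^2x/t)\,d\nu_{\omega_j}(x).
\end{equation}
Consequently,
\begin{equation}\label{eq:round}
\|U\|_{(k)}\ge\E\|U_S\|_*\ge\sum_j\sigma_j\,g(\omega_j).
\end{equation}
\end{proposition}

The right-hand sides are what we would get if each direction $j$ belonged to
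its own large Gaussian block, with rows of length $\sigma_j$ and $\omega_j$
rows per column. What matters is that a single $S$ works for all $t$. For
example, if unit vectors satisfy $\sum_i\theta_iu_iu_i^\top=I$, as in John's
theorem, then some $r$ of them have nuclear norm at least $8r/(3\pi)$.

\subsection{Determinantal Sampling}

A random set $T$ is \emph{determinantal} with kernel $K$, where
$0\preceq K\preceq I$, if $\Prob(R\subseteq T)=\det K_{R,R}$ for all $R$. We
identify sets with their indicator vectors and write $z^n=\prod_iz_i^{n_i}$. We
use the following facts.
\begin{itemize}
\item[(D1)] $\E z^T=\det(I+K\diag(z_i-1))$. Restricting $T$ to a subset of
coordinates restricts the kernel. Complements and independent thinnings of
determinantal sets are determinantal \cite{lyons}.
\item[(D2)] Let $K=V\diag(c)V^\top$ with $V^\top V=I$. Draw a set $J$ of
columns by including each $j$ independently with probability $c_j$. Then draw
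$T$ of size $|J|$ with probability $\det(V_{T,J})^2$. This $T$ has kernel $K$
\cite{hkpv}.
\item[(D3)] If $\phi$ is nonincreasing and does not depend on coordinate $i$,
then $\E[\phi(T)\mid T_i=1]\ge\E[\phi(T)\mid T_i=0]$ \cite{lyons,bbl}.
\item[(D4)] If $a\le b$ are possible values of $|T|$, then the laws of $T$
given $|T|=a$ and given $|T|=b$ have a coupling in which the first set is
contained in the second. This holds for all strongly Rayleigh measures, and
determinantal measures are strongly Rayleigh \cite{bbl}.
\end{itemize}

For $F:\N^d\to\R$, where $0\in\N$, let $\Delta_iF(n)=F(n+e_i)-F(n)$. Let
$\Delta^2F(n)$ be the matrix $(\Delta_i\Delta_jF(n))_{i,j}$, diagonal included.
Our objective is
\[
F_t(n):=\log\det\Big(I+\frac1t\sum_in_iu_iu_i^\top\Big).
\]

\begin{lemma}\label{lem:hessian}
The matrix $\Delta^2F_t(n)$ has nonpositive entries and is negative
semidefinite.
\end{lemma}

\begin{proof}
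Let $A=(tI+\sum_in_iu_iu_i^\top)^{-1}$ and
\[
\Gamma_{ij}=\frac{u_i^\top Au_j}
{\sqrt{(1+u_i^\top Au_i)(1+u_j^\top Au_j)}} .
\]
Then $\Gamma\succeq0$ and $|\Gamma_{ij}|<1$. For all $i,j$, equal or not, the
matrix determinant lemma gives
\[
\Delta_i\Delta_jF_t(n)=\log(1-\Gamma_{ij}^2)
=-\sum_{a\ge1}\Gamma_{ij}^{2a}/a .
\]
Entrywise powers of $\Gamma$ are positive semidefinite by the Schur product
theorem.
\end{proof}

The key lemma says that, for such a function, we can only lose by giving up
part of a kernel and replacing it with independent points.

\begin{lemma}\label{lem:compare}
Let $F:\N^d\to\R$ have at most polynomial growth, with $\Delta^2F(n)\preceq0$
for all $n$. Let $T$ and $T^0$ be determinantal with kernels $K\preceq P$,
where $K\prec I$. Let $N_i$ be Poisson with mean $P_{ii}-K_{ii}$, independent
of each other and of $T$. Then
\[
\E F(T^0)\ge\E F(T+N).
\]
\end{lemma}

\begin{proof}
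Put $D=P-K$ and $K_s=K+sD$. Let $T^{(s)}$ have kernel $K_s$, and let $N^{(s)}$
be an independent Poisson vector with means $(1-s)D_{ii}$. With $Z=\diag(z)$
and $X=Z-I$, the generating function of $T^{(s)}+N^{(s)}$ is
\[
\mathcal G_s(z)=\det(I+K_sX)\,e^{(1-s)\tr(DX)}.
\]
Since $X(I+K_sX)^{-1}-X=-X(I+K_sX)^{-1}K_sX$, we have
\[
\partial_s\mathcal G_s(z)=-e^{(1-s)\tr(DX)}\tr\big(DX\,Q(z)\,X\big),
\]
where $Q(z):=\det(I+K_sX)\,(I+K_sX)^{-1}K_s$.

For $s<1$ let $L=(I-K_s)^{-1}K_s\succeq0$. Then $I+K_sX=(I-K_s)(I+LZ)$, so
\[
Q(z)=\det(I-K_s)\,L^{1/2}\operatorname{adj}(A)\,L^{1/2},
\qquad A:=I+L^{1/2}ZL^{1/2}.
\]
For any vector $v$, the polynomial
$v^\top\operatorname{adj}(A)v=\det(A+vv^\top)-\det A$ is multiaffine in $z$
with nonnegative coefficients, by the Cauchy--Binet formula. Hence
$Q(z)=\sum_Rz^RQ_R$, where $R$ ranges over subsets of $\{1,\dots,d\}$ and every
$Q_R\succeq0$.

Now apply the linear functional $z^n\mapsto F(n)$, which sends
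$(z_i-1)(z_j-1)z^n$ to $\Delta_i\Delta_jF(n)$. All series converge absolutely
and uniformly in $s$, because of the Poisson tails. Writing $\circ$ for the
entrywise product, we obtain
\[
\frac d{ds}\,\E F(T^{(s)}+N^{(s)})
=-\sum_R\E\big\langle D\circ Q_R,\ \Delta^2F(R+N^{(s)})\big\rangle .
\]
This is nonnegative because $D\circ Q_R\succeq0$. Integrating over $s\in[0,1]$
proves the claim.
\end{proof}

A determinantal set has random size, but this costs nothing.

\begin{lemma}\label{lem:size}
If $F$ is a submodular set function and $S$ is determinantal with $\E|S|=k$,
then $\max_{|R|=k}F(R)\ge\E F(S)$.
\end{lemma}

\begin{proof}
Let $\phi(a)=\E[F(S)\mid |S|=a]$. The law of $|S|$ is a mixture of laws that
have mean $k$ and at most two atoms. So there are possible sizes $a\le k\le b$
and $\lambda\in[0,1]$ with
\[
k=(1-\lambda)a+\lambda b,\qquad
(1-\lambda)\phi(a)+\lambda\phi(b)\ge\E F(S).
\]
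Couple the two conditional laws as $S_a\subseteq S_b$ by (D4), and add the
elements of $S_b\setminus S_a$ to $S_a$ in uniformly random order. By
submodularity, the expected value of $F$ is concave in the number of elements
added. At size $k$ it is therefore at least
$(1-\lambda)\phi(a)+\lambda\phi(b)$.
\end{proof}

\subsection{The Marchenko--Pastur Bound}

We sample from one large kernel. For each $t$, Lemma \ref{lem:compare} lets us
pass to a smaller kernel adapted to that $t$, which we analyze through entropy.

\begin{proof}[{\bf Proof of Proposition \ref{prop:round}}]
Discard the rows with $\theta_i=0$. Then discard the columns with $\omega_j=0$,
which vanish on the remaining rows. Zero rows can be sampled independently and
play no role, so assume there are none. Define
\[
V_{ij}=\frac{\sqrt{\theta_i}\,u_{ij}}{\sigma_j\sqrt{\omega_j}},
\qquad P=V\diag(\min\{1,\omega_j\})V^\top,\qquad p_i=P_{ii}.
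\]
By \eqref{eq:hyp}, $V^\top V=I$, and $p_i\le\sum_j\omega_jV_{ij}^2\le\theta_i$
for fractional $i$. Put $q_i=(\theta_i-p_i)/(1-p_i)$ for fractional $i$, and
$q_i=1$ otherwise. Let $T^0$ have kernel $P$, let $B$ contain each $i$
independently with probability $q_i$, and set
\[
S=T^0\cup B.
\]
Then $\Prob(i\in S)=\theta_i$. The complement of $S$ is a thinning of the
complement of $T^0$, so $S$ is determinantal.

\medskip\noindent\emph{Step 1: lowering the kernel.}
Fix $t$, and let $c_j\in(0,\min\{1,\omega_j\})$ be the maximizer in
\eqref{eq:shannon} for $s=\sigma_j^2/t$ and $\omega=\omega_j$. Let
$K=V\diag(c)V^\top$ and $\ell_i=K_{ii}\in(0,p_i)$. Draw $(J,T)$ as in (D2) and
Poisson variables $N_i$ of mean $p_i-\ell_i$, independently of each other and
of $B$. Put
\[
X_i=\begin{cases}1&\text{if }i\in B,\\T_i+N_i&\text{otherwise.}\end{cases}
\]
Condition on $B$ and apply Lemmas \ref{lem:hessian} and \ref{lem:compare} to
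the coordinates outside $B$. This gives $\E F_t(S)\ge\E F_t(X)$. Given $(J,T)$,
the $X_i$ are independent, the law of $X_i$ depends only on $T_i$, and
$X_i\ge T_i$. The next step preserves these three properties.

\medskip\noindent\emph{Step 2: recoupling each coordinate.}
Fix a fractional $i$ and drop the subscript from $\ell,p,q$. Put
$\epsilon=p-\ell\in(0,1)$ and $x_0=\ell/((1-\ell)\epsilon)$. Let
$\pi_n=\Prob(X_i=n)$ and $\eta_n=\Prob(T_i=1\mid X_i=n)$. By Bayes' rule,
\[
\frac{\eta_n}{1-\eta_n}=nx_0\quad(n\ne1),
\qquad
\frac{\eta_1}{1-\eta_1}=\frac{\ell}{1-\ell}\cdot
\frac{q+(1-q)e^{-\epsilon}}{q+(1-q)\epsilon e^{-\epsilon}}\le x_0 .
\]
Hence there is $x_i\in(0,x_0]$ such that $\eta_n':=nx_i/(1+nx_i)$ satisfies
$\sum_n\pi_n\eta_n'=\ell$. Change the law of $X_i$ given $T_i$ so that $\eta$
becomes $\eta'$, keeping the laws of $X_i$ and of $(J,T)$ fixed. We do this for
one $i$ at a time, and claim that $\E F_t(X)$ does not increase.

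Both $\eta$ and $\eta'$ are nondecreasing. So, at every stage, each $X_l$ is
stochastically nondecreasing in $T_l$. Let
$\phi_b(n)=\E[F_t(n,X_{-i})\mid T_i=b]$ and $\delta=\phi_1-\phi_0$. By Lemma
\ref{lem:hessian}, $\Delta_iF_t(n,X_{-i})$ is nonincreasing in $X_{-i}$, so its
conditional expectation is a nonincreasing function of $T_{-i}$. By (D3),
$\delta$ is nondecreasing. The old value of $\E F_t(X)$ minus the new value is
\[
\sum_n\pi_n(\eta_n-\eta_n')\delta(n)
=\sum_{n\ge2}\pi_n(\eta_n-\eta_n')\big(\delta(n)-\delta(1)\big)\ge0,
\]
since $\eta_0=\eta_0'=0$ and $\eta_n\ge\eta_n'$ for $n\ge2$. From now on, $X$
denotes the recoupled vector.

\medskip\noindent\emph{Step 3: an entropy bound.}
By the Cauchy--Binet formula,
\[
e^{F_t(X)}=\sum_{|T'|=|J'|}\det(V_{T',J'})^2
\prod_{j\in J'}\frac{\sigma_j^2\omega_j}{t}
\prod_{i\in T'}\frac{X_i}{\theta_i}.
\]
Apply Gibbs' inequality $\log\sum_aw_a\ge\sum_a\mu_a\log w_a+H(\mu)$, with
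$\mu$ the law of $(J,T)$ given $X$, and take expectations. Write $\MI$ for
mutual information. By (D2),
\[
H(J,T)=\sum_jH(c_j)-\E\log\det(V_{T,J})^2,
\]
and by conditional independence,
\[
H(J,T)-H(J,T\mid X)=H(X)-\sum_iH(X_i\mid T_i)\le\sum_i\MI(T_i;X_i).
\]
The determinants cancel, leaving
\begin{equation}\label{eq:entropy}
\E F_t(X)\ge\sum_j\Big[c_j\log\frac{\sigma_j^2\omega_j}{t}+H(c_j)\Big]
+\sum_i\big[\Psi(T_i,X_i)-\ell_i\log\theta_i\big],
\end{equation}
where $\Psi(T_i,X_i):=\E[T_i\log X_i]-\MI(T_i;X_i)$ and $0\log0=0$. If
$\theta_i=1$, then $X_i=1$ and the $i$-th term of the last sum is zero.

\medskip\noindent\emph{Step 4: the term of a fractional row.}
We drop the subscript $i$ and show that
\begin{equation}\label{eq:onerow}
\Psi(T,X)-\ell\log\theta\ge\theta\,h(\ell/\theta).
\end{equation}
For any integer variable $Y\ge T$ with finite mean, Gibbs' inequality in the
form $\eta\log(nx)+H(\eta)\le\log(1+nx)$ gives
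\begin{equation}\label{eq:gibbs}
\Psi(T,Y)\le\E\log(1+xY)-\ell\log x-H(\ell).
\end{equation}
By Step 2, equality holds for $Y=X$ and $x=x_i$.

Take $Y=T+N'$, where $N'$ is an independent Poisson variable of mean
$b=\theta-\ell$. For $a\in[0,1]$, let $\zeta=(1-\ell a)e^{-\epsilon a}$. Then
$\zeta\ge1-pa$, so $1-a\le\zeta\,(1-(1-p)a)$. Therefore
\[
\E(1-a)^X=q(1-a)+(1-q)\zeta\le\zeta\big(1-q(1-p)a\big)
\le\zeta e^{-(\theta-p)a}=\E(1-a)^Y.
\]
Since $\log(1+xn)=\int_0^\infty(1-e^{-vxn})e^{-v}\,dv/v$, it follows that
$\E\log(1+xX)\ge\E\log(1+xY)$. By \eqref{eq:gibbs}, $\Psi(T,X)\ge\Psi(T,Y)$.

Let $\mathrm{Poi}_b$ denote the Poisson mass function of mean $b$. Then
$\Prob(Y=n\mid T)=\mathrm{Poi}_b(n)(n/b)^T$. Mutual information is at most the
average divergence from any fixed law, so
\[
\MI(T;Y)\le\E\log\frac{\mathrm{Poi}_b(Y)(Y/b)^T}{\mathrm{Poi}_\theta(Y)}
=\ell+\theta\log\frac b\theta+\E[T\log Y]-\ell\log b .
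\]
Thus $\Psi(T,Y)-\ell\log\theta\ge-\ell-b\log(b/\theta)=\theta h(\ell/\theta)$,
which proves \eqref{eq:onerow}.

\medskip\noindent\emph{Step 5: from rows to columns.}
We have $\ell_i/\theta_i=\sum_j(u_{ij}^2/\sigma_j^2)(c_j/\omega_j)$. For
fractional $i$, the weights $u_{ij}^2/\sigma_j^2$ sum to at most $1$. Using
first that $h$ is concave with $h(0)=0$, and then that $h\le0$, we get
\[
\sum_{i\text{ fractional}}\theta_ih(\ell_i/\theta_i)
\ge\sum_j\ \sum_{i\text{ fractional}}
\frac{\theta_iu_{ij}^2}{\sigma_j^2}\,h(c_j/\omega_j)
\ge\sum_j\omega_jh(c_j/\omega_j).
\]
Together with \eqref{eq:entropy}, \eqref{eq:onerow} and \eqref{eq:shannon},
this proves \eqref{eq:logdet}.

Integrating by \eqref{eq:power} with $p=1/2$ gives the second inequality in
\eqref{eq:round}. The same integral and Lemma \ref{lem:hessian} show that
$S\mapsto\|U_S\|_*$ is submodular, so Lemma \ref{lem:size} gives the first.
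\end{proof}

\section{The Gap of the Relaxation}\label{sec:gap}

Let $\|U\|^{sd*}_k=\max\{\langle U,W\rangle\mid W\in D_{k,r}\}$. By duality,
the largest value of $\|W\|_k^{sp}/\|W\|_k^{sd}$ equals the largest value of
$\|U\|^{sd*}_k/\|U\|_{(k)}$. We begin with an example where this ratio is
large.

\paragraph{An example.}
Let $k\to\infty$ with $m/k\to\rho>0$, and put $n=m-1$. Let $G$ be an
$n^2\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. For each
$S$, $\|G_S\|_*$ is a $1$-Lipschitz function of standard Gaussian variables. By
concentration and a union bound, with probability tending to one all sets with
$|S|\le k$ satisfy $\|G_S\|_*\le\E\|G_S\|_*+O(\sqrt{k\log k})$. Moreover,
$\E\|G_S\|_*=n\,g(|S|/n)+o(k)$ by the Marchenko--Pastur theorem. This holds
uniformly, since the expectation is monotone in $|S|$ and $g$ is continuous.
Finally, $\|G^\top G/n-I\|_\op\to0$ in probability. So we can fix $G$ with
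\[
\|G_S\|_*\le n\,g(|S|/n)+o(k)\quad\text{for }|S|\le k,
\qquad \|G\|_*=(1+o(1))\,n^{3/2}.
\]
Put $\sigma=g(\omega_*)$ and $b=\sqrt{k-n\omega_*}$, so that
$n\sigma^2+b^2=k-\kappa n$. Let
\[
U=\begin{pmatrix}\sigma G&0\\0&b\,\mathbf 1_k\end{pmatrix},
\]
where $\mathbf 1_k$ is a column of $k$ ones, and pad $U$ with zeros to size
$d\times r$.

Let $\theta$ spread mass $l=kn\sigma^2/(n\sigma^2+b^2)$ evenly over the first
block and mass $k-l$ evenly over the second. For large $k$, $\theta\in\Theta_k$.
Take $Z$ to be the polar factor of $\diag(\theta)^{1/2}U$, which has rank at
most $k$. Then
\[
\|U\|^{sd*}_k\ge\sigma\sqrt{nl}+b\sqrt{k-l}-o(k)=\sqrt{k(k-\kappa n)}-o(k).
\]
On the other hand, the concave function $g$ lies above $\sqrt{\omega-\kappa}$
and touches it at $\omega_*$. Its only supergradient there is therefore
$1/(2\sigma)$, so $\sigma g(\omega)\le\sigma^2+(\omega-\omega_*)/2$ for all
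$\omega$. A set of $k$ rows, with $a$ of them in the first block, has nuclear
norm at most
\begin{align*}
\sigma n\,g(a/n)+b\sqrt{k-a}+o(k)
&\le n\sigma^2+\frac{a-n\omega_*}2+\frac{b^2+k-a}2+o(k)\\
&=k-\kappa n+o(k).
\end{align*}
The ratio is thus at least $(1-\kappa\rho)^{-1/2}-o(1)$.

We now show that no matrix does worse. Rather than round the optimum of the
relaxation, we add a small log-determinant term to its dual. This reserves
$\kappa$ extra rows for each direction, as \eqref{eq:kappa} suggests.

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
The first inequality is the inclusion $C_{k,r}\subseteq D_{k,r}$. Given the
example, it remains to prove that
\[
\|U\|_{(k)}\ge\sqrt\beta\,\|U\|^{sd*}_k,\qquad \beta:=1-\kappa m/k>0.
\]
We may assume that $U$ has full column rank. Indeed, passing to its row space
changes neither norm and can only decrease $m$.

For $Y\succ0$ with eigenvalues $y_1,\dots,y_r$, define
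\begin{align}
\chi(Y)&=\max_{\theta\in\Theta_k}\sum_i\theta_i\,u_i^\top Yu_i,\notag\\
\varphi(Y)&=\max_{|J|=m}\Big\{\beta\log\sum_{j\in J}\frac1{y_j}
-\frac\kappa k\sum_{j\in J}\log y_j\Big\}.\label{eq:program}
\end{align}
The function $\chi$ is convex. So is $\varphi$, being a symmetric convex
function of the eigenvalues. Full column rank gives $\chi(Y)\ge c\|Y\|_\op$ for
some $c>0$, while
\[
\varphi(Y)\ge\beta\log\|Y^{-1}\|_\op-(1-\beta)\log\|Y\|_\op .
\]
Hence $\chi+\varphi$ has a minimizer $Y\succ0$. Write $\lambda_j=1/y_j$, and
let $A$ be the sum of the $m$ largest $\lambda_j$.

At the minimizer, there is $\theta$ attaining $\chi(Y)$ with
$-\sum_i\theta_iu_iu_i^\top\in\partial\varphi(Y)$. By Lewis's theorem
\cite{lewis}, a subgradient of a convex spectral function is simultaneously
diagonalizable with $Y$, and its diagonal is then a subgradient of the
underlying symmetric function. After rotating the columns of $U$, we therefore
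have $Y=\diag(y)$ and
\begin{equation}\label{eq:kkt}
\sum_i\theta_iu_iu_i^\top
=\diag\Big(a_j\Big[\frac{\beta\lambda_j^2}{A}
+\frac{\kappa\lambda_j}{k}\Big]\Big)_{j\le r}.
\end{equation}
Here $a$ is a convex combination of indicators of the maximizing sets $J$ in
\eqref{eq:program}. These sets select the $m$ largest $\lambda_j$, so
\[
0\le a_j\le1,\qquad \sum_ja_j=m,\qquad \sum_ja_j\lambda_j=A.
\]
Pairing \eqref{eq:kkt} with $Y$ gives $\chi(Y)=\beta+\kappa m/k=1$.

We first bound the relaxation. For $W=\diag(\theta')^{1/2}Z\in D_{k,r}$, we
have $Z^\top Z\preceq I$ and $\tr(Z^\top Z)\le m$. By Cauchy--Schwarz,
\[
\langle U,W\rangle
\le\|\diag(\theta')^{1/2}UY^{1/2}\|_F\,\|ZY^{-1/2}\|_F
\le\sqrt{\chi(Y)\,A}=\sqrt A .
\]

Next we round $\theta$. If $\theta_i<1$, then $u_i^\top Yu_i\le u_l^\top Yu_l$
for every $l$ with $\theta_l>0$, since otherwise moving mass from $l$ to $i$
would improve on $\theta$. Averaging over $l$ with weights $\theta_l/k$ gives
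$u_i^\top Yu_i\le1/k$. Hence \eqref{eq:hyp} holds with
\[
\sigma_j^2=\frac{\lambda_j}{k},
\qquad
\omega_j=a_j\Big(\kappa+\frac{k\beta\lambda_j}{A}\Big).
\]
By concavity of $g$ and \eqref{eq:kappa},
$g(\omega_j)\ge a_j\sqrt{k\beta\lambda_j/A}$. Proposition \ref{prop:round} now
yields
\[
\|U\|_{(k)}\ge\sum_j\sigma_jg(\omega_j)
\ge\sqrt{\frac\beta A}\,\sum_ja_j\lambda_j
=\sqrt{\beta A}\ge\sqrt\beta\,\|U\|^{sd*}_k .\qedhere
\]
\end{proof}

\section{Relation to the Elastic Net}\label{sec:elastic}

For vectors, \cite{afs} shows that the elastic net norm
$\max\{\|w\|_2,\|w\|_1/\sqrt k\}$ is within a factor $\sqrt2$ of the
$k$-support norm. Imposing this norm on every combination $Wx$ with
$\|x\|_2\le1$ gives
\[
\|W\|_k^{el}:=\max\Big\{\|W\|_\op,\ \frac{\|W\|_{2\to1}}{\sqrt k}\Big\}.
\]
This tests the combinations one at a time, so it is not evident that it forces
$W$ to decompose into matrices with shared supports. Up to a constant, it does.

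\begin{proposition}\label{prop:elastic}
For $r\le k$ and every $W\in\R^{d\times r}$,
\[
\|W\|_k^{el}\le\|W\|_k^{sp}
\le\sqrt{\frac{1+\pi/2}{1-\kappa r/k}}\;\|W\|_k^{el}
\le1.92\,\|W\|_k^{el}.
\]
\end{proposition}

In particular, $\mathcal{CR}1\subseteq1.92\,C_{k,r}$, even without the third
constraint in \eqref{eq:dmw}. For $\Sigma\succeq0$, the maximum of
$\tr(W^\top\Sigma W)$ over $\mathcal{CR}1$ is therefore within a factor $3.69$
of the sparse PCA optimum. The corresponding factor in \cite{dmw} is
$O(\log r)$.

\begin{proof}
The first inequality holds because $S_{k,r}$ lies in the unit ball of
$\|\cdot\|_k^{el}$. Now suppose $\|W\|_k^{el}\le1$. By the
Pietsch--Grothendieck theorem \cite[Theorem 5]{dmw}, we can write
$W=\diag(\mu)^{1/2}T$, where $\mu$ is a probability vector and
$\|T\|_\op\le\sqrt{\pi/2}\,\|W\|_{2\to1}$. Choose $\theta\in\Theta_k$ with
$\theta_i\ge\min\{1,k\mu_i\}$. Summing over the nonzero rows,
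\[
\sum_i\frac{w_iw_i^\top}{\theta_i}
\preceq W^\top W+\frac1k\,T^\top T\preceq\Big(1+\frac\pi2\Big)I .
\]
So $\|W\|_k^{sd}\le\sqrt{1+\pi/2}$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Optimization}

\paragraph{Choosing rows.}
By \eqref{eq:sdp} and Theorem \ref{thm:main}, a semidefinite program of
polynomial size estimates $\max_{|S|=k}\|U_S\|_*$ within a factor
$\sqrt{1-\kappa}>0.836$, for all $d,r,k$. Given $Y$ and $\theta$ from
\eqref{eq:kkt}, we can also find good rows. Draw $S$ as in Proposition
\ref{prop:round}, and if $|S|>k$ keep a uniformly random $k$-subset. By
submodularity, the expected loss given $S$ is at most
$\|U\|_{(k)}(|S|-k)_+/k$. By (D2), $|S|$ has variance at most $k$, so
$\E(|S|-k)_+\le\sqrt k/2$. The selected rows thus have expected nuclear norm at
least
\[
\Big(\sqrt{1-\kappa m/k}-\frac1{2\sqrt k}\Big)\|U\|_{(k)}.
\]

It matters that we select single rows. Selecting $k$ blocks of rows includes,
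through diagonal $0/1$ blocks, the concave coverage problem with utility
$\sqrt{\cdot}$. That problem is NP-hard to approximate beyond
$e^{-1}\sum_{j\ge1}\sqrt j/j!=0.773\ldots$ \cite{bff}.

\paragraph{Other design criteria.}
Since \eqref{eq:logdet} holds for every $t$, the method applies to all of
Kiefer's criteria $\Phi_p(M)=(\tr M^p)^{1/p}$ with $0<p<1$. Define
\[
\kappa_p:=\sup_{\omega\ge0}
\Big\{\omega-\Big(\int x^p\,d\nu_\omega(x)\Big)^{1/p}\Big\},
\]
so that $\kappa_{1/2}=\kappa$.

\begin{proposition}
If $0<p<1$ and $\kappa_pr<k$, then for every $U\in\R^{d\times r}$,
\[
\max_{|S|=k}\Phi_p(U_S^\top U_S)\ge\Big(1-\kappa_p\frac rk\Big)
\max_{\theta\in\Theta_k}\Phi_p\Big(\sum_i\theta_iu_iu_i^\top\Big).
\]
\end{proposition}

\begin{proof}
Assume full column rank, and put $\gamma=p/(1-p)$ and $\beta=1-\kappa_pr/k$.
Minimize $\chi+\varphi$ as in the proof of Theorem \ref{thm:main}, now with
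\[
\varphi(Y)=\frac\beta\gamma\log\tr Y^{-\gamma}-\frac{\kappa_p}{k}\log\det Y .
\]
Let $A=\sum_j\lambda_j^\gamma$. As before, stationarity gives $\chi(Y)=1$ and
\eqref{eq:hyp}, with $\sigma_j^2=\lambda_j/k$ and
$\omega_j=\kappa_p+k\beta\lambda_j^\gamma/A$. By \eqref{eq:logdet},
\eqref{eq:power} and Lemma \ref{lem:size}, some set $S$ of size $k$ satisfies
\[
\tr(U_S^\top U_S)^p\ge\sum_j\sigma_j^{2p}(\omega_j-\kappa_p)^p
=\beta^pA^{1-p}.
\]
For any $M=\sum_i\theta_i'u_iu_i^\top$ with $\theta'\in\Theta_k$, H\"older's
inequality for Schatten quasi-norms gives
$\tr M^p\le(\tr MY)^pA^{1-p}\le A^{1-p}$.
\end{proof}

\section{Summary}

We determined how much the formula for the $k$-support norm loses when several
predictors share a support. The worst-case factor is asymptotically
$(1-\kappa\min\{r,k\}/k)^{-1/2}$, and this bound holds in every finite
dimension. It also shows that the matrix elastic net stays within a constant of
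the tightest convex relaxation when $r\le k$.

Two questions remain open. For the elastic net, we only know that the best
constant valid for all $r\le k$ lies between $\sqrt2$ and $1.92$. And our
factor is sharp for the relaxation \eqref{eq:sdp}, but other tractable
relaxations might be tighter. Adding the valid constraints
$\|w_i\|_2\le\theta_i$ cuts off the fractional solution in our example. It
would be interesting to know whether the gap then drops to
$1/g(1)=3\pi/8=1.178\ldots$.

\end{document}
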